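# A stabilizing reinforcement learning approach with asymptotically minimax transient cost for fast-sampled systems with unknown parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckenbach, Osinenko and Streif used an adaptive control Lyapunov function to make a sampled reinforcement learning controller practically stabilizing. Their theorem gives no guarantee on the cost. This work determines the best transient cost that can be guaranteed on a single trajectory and attains it in the limit of fast sampling and small measurement error. The plant is control-affine, free of process disturbances, and linear in $p$ constant unknown parameters from a known compact set. A parameter-independent adaptive control Lyapunov function is assumed known. A supervisor gives practical stability for every learner with bounded actions. With a suitable model-based learner, the worst-case excess cost over any continuous benchmark approaches the minimum over all deterministic sampled controllers. This minimum is given exactly by $p+1$ value iterations, and $p$ do not always suffice. For analytic plants with a locally Lipschitz running cost and uniformly bounded near-optimal processes, the regret against the known-parameter optimum is $O(\delta+\eta^{1/(\ell+1)})$. Here $\delta$ is the sampling period, $\eta$ bounds the measurement error, and $\ell$ is a finite index of the plant. Both exponents are sharp, and the parameters need not be identifiable.

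## I. Introduction

A reinforcement learning controller is deployed to reduce a cost, so a stability guarantee answers only part of the design question. The main result of [1], Theorem 1 there, asserts practical semi-global stability of a sampled actor-critic scheme for plants with unknown parameters. It requires an adaptive control Lyapunov function, a critic that can reproduce this function, small changes of the critic weights, and exact measurements. Cost reduction is observed in simulation only.

The present work asks which cost can be guaranteed together with stability when the plant is run once, without resets or prior data.

### Related work

*a) Stabilizing Reinforcement Learning:* Restricting a learner by Lyapunov conditions goes back at least to [2]. In the line of work containing [1], the method of [3] transfers goal reaching from a fallback policy to an arbitrary learner, and [4] gives a conditional stability result for a known plant. Neither proves optimality of the cost. The supervisor below borrows from [3] the idea of giving the learner a finite budget of free actions.

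*b) Adaptive Control:* Adaptive control Lyapunov functions were introduced in [5]. Uniform convergence without persistent excitation is obtained in [6], [7] from continuous measurements. The estimate in [6] changes at most $p$ times, because every change lowers the dimension of the set of consistent parameters. That dimension count is used here to terminate a value iteration. The regret bounds of [8] concern matched uncertainty and compare with a nominal controller that knows the parameters.

*c) Dual Control:* Balancing learning against control is Feldbaum's problem [9], and minimax dynamic programming over sets of consistent states is classical [10]. Recent work gives finite-dimensional information states for special model classes [11], and exact solutions for classes of discrete-time linear systems [12]–[14]. These works admit process disturbances, which are excluded here. In return, the plant here is nonlinear, and the optimal value is matched by a sampled controller with inexact measurements.

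*d) Universal Inputs:* For analytic systems, one input can distinguish all distinguishable states [15]. Finitely many experiments suffice for finitely many parameters [16], and such inputs have been used in output feedback [17]. The probing lemma below is a quantitative sampled statement of this kind. Its proof uses the Chen–Fliess expansion [18].

### Contribution

Under the Lyapunov assumption of [1], and without its assumptions on the critic, the following is shown.

- A supervised scheme is practically stabilizing for every learner with bounded actions, also under small measurement errors.
- For every continuous benchmark, $p+1$ value iterations give the least worst-case excess cost of all deterministic sampled controllers. With a suitable learner, the scheme attains this value up to any $\varepsilon>0$ once $\delta+\eta$ is small.
- For smooth plants of finite index $\ell$, under a regularity condition on the optimal control problem, the regret is $O(\delta+\eta^{1/(\ell+1)})$. Analytic plants have finite index.
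- The number $p+1$ and both exponents are sharp. Without a finite index, the regret can stay bounded away from zero even for a $C^\infty$ plant.

The first item is elementary. The others are, to the author's knowledge, new. The scheme keeps the learner–test–backup structure of [1] but changes the test and the backup, and no result of [1] is used in the proofs. The cost-optimal learners solve optimal control problems on the model, and no claim is made about their computational complexity.

Section II introduces the setting and the algorithm, Section III states the results, and Section IV treats examples. The remaining proofs are in the appendix.

### Notation

$\mathcal B_R$ is the closed ball of radius $R$ about the origin, $\|\cdot\|_\infty$ is the supremum norm, and $a^+=\max\{a,0\}$. The dimension of a set is that of its affine hull. The symbols $c,C$ denote positive constants that may change from line to line. They do not depend on the sampling period, the measurement errors, the initial state or the true parameter.

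## II. Preliminaries

### A. Problem Setup

Consider
$$\dot x=\mathcal F(x,u,\theta):=f(x)+F(x)\theta+g(x)u,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with $f,F,g$ continuously differentiable. The constant parameter $\theta$ lies in a known nonempty compact set $\Theta\subset\mathbb R^p$. Inputs are measurable and locally bounded, with values in a closed set $\mathbb U\subset\mathbb R^m$, for example $\mathbb R^m$. The running cost $\rho(x,u)\ge0$ is continuous.

Under practical stability the infinite-horizon cost may diverge. As in the case studies of [1], performance is therefore measured up to the time $\tau=\inf\{t:x(t)\in\mathbb G\}$ of entry into a target set $\mathbb G$, specified below:
$$J(x_0,u,\theta)=\int_0^\tau\rho(x(t),u(t))\,dt,\qquad J^*(x_0,\theta)=\inf_u J(x_0,u,\theta). \tag{2}$$
Set $J=\infty$ if $\mathbb G$ is never entered. The *regret* is $J-J^*$. If $\rho$ has a positive lower bound outside $\mathbb G$, then $J^*$ is at most the infinite-horizon optimum.

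### B. Adaptive Control Lyapunov Function

The following is Assumption 1 of [1], required only for $\theta\in\Theta$.

**Assumption 1.** There are $V\in C^1(\mathbb R^n)$, $\alpha_{1,2}\in\mathcal K_\infty$ and $\alpha_\nu\in\mathcal K$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$, such that every compact $\mathbb X\subset\mathbb R^n$ has a compact $\mathbb U_{\mathbb X}\subset\mathbb U$ satisfying
$$\min_{u\in\mathbb U_{\mathbb X}}\langle\nabla V(x),\mathcal F(x,u,\theta)\rangle\le-\alpha_\nu(\|x\|),\qquad x\in\mathbb X,\ \theta\in\Theta. \tag{3}$$

The term of (3) that contains $u$ does not contain $\theta$. Hence any selection
$$\mu(x)\in\arg\min_{u\in\mathbb U_{\mathbb X}}\langle\nabla V(x),g(x)u\rangle$$
achieves (3) for all $\theta\in\Theta$ at once. It serves as the backup.

Fix arbitrary radii $0<r<R$, and put
$$v^*=\alpha_1(r),\qquad \mathbb G=\{x:V(x)<v^*\}\subset\mathcal B_r .$$

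### C. Sample-and-Hold Framework

At time $k\delta$ the controller receives $y_k$ with $\|y_k-x_k\|\le\eta$, where $x_k=x(k\delta)$. It then holds an action $u_k$ for time $\delta$. The errors are otherwise arbitrary.

Following [1], [19], *practical semi-global stabilization* means the following. For any $r<R$ and small enough $\delta+\eta$, all trajectories from $\mathcal B_R$ are bounded and lie in $\mathcal B_r$ after a uniform time.

Lower bounds will hold for a larger class of controllers. A *plan* is a pair $\pi=(u,T)$, where $0<T<\infty$ and $u:[0,T)\to\mathbb U$ is constant on each of finitely many intervals. A *replanning controller* executes plans one after another, choosing each deterministically from the exact trajectory observed so far. Its cost is infinite unless $\mathbb G$ is entered within finitely many plans. This class contains every deterministic sample-and-hold controller, with any period and any memory, run with exact measurements.

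### D. A Model-Based Critic on Parameter Sets

The critic takes a state $x$ and a nonempty compact set $S\subset\Theta$ of remaining candidates. Given a plan $(u,T)$, let $\xi_\theta$ solve (1) from $x$. Call $\theta$ *terminal* if $\xi_\theta(t)\in\mathbb G$ for some $t\le T$.

If $\xi_\theta$ exists on $[0,T]$, put $c_\theta=\int_0^T\rho(\xi_\theta,u)\,dt$ and
$$S_\theta=\{\vartheta\in S:\ F(\xi_\theta(t))(\vartheta-\theta)=0\text{ for all }t\in[0,T]\}. \tag{4}$$
By uniqueness of solutions, $S_\theta$ consists exactly of those $\vartheta\in S$ with $\xi_\vartheta=\xi_\theta$.

For a continuous $\beta:\Theta\to\mathbb R$, define $W_0^\beta\equiv\infty$ and
$$W^\beta_{j+1}(x,S)=\inf_\pi\sup_{\theta\in S}Q_j(\pi,\theta), \tag{5}$$
where
$$Q_j(\pi,\theta)=\begin{cases}J(x,u,\theta)-\beta(\theta),&\theta\text{ terminal},\\ c_\theta+W_j^\beta(\xi_\theta(T),S_\theta),&\theta\text{ not terminal and }\xi_\theta\text{ exists on }[0,T],\\ \infty,&\text{otherwise.}\end{cases}$$

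By induction, $W^\beta_{j+1}\le W_j^\beta$. If $W_j^\beta(x,S)<\lambda$, then choosing near-minimizers in (5) recursively gives a replanning controller that enters $\mathbb G$ within $j$ plans, with $J-\beta(\theta)<\lambda$ for all $\theta\in S$.

For a continuous *benchmark* $b:\mathcal B_R\times\Theta\to\mathbb R$, put
$$\mathcal E_b=\sup_{x_0\in\mathcal B_R}W_{p+1}^{b(x_0,\cdot)}(x_0,\Theta). \tag{6}$$

The set (4) cannot be determined from noisy samples, so the actor uses a finite surrogate. A *plan tree* of depth at most $j$ consists of a plan $(u,T)$ and a finite list of branches, which is empty if $j=1$. Branch $i$ carries a continuous curve $\xi^i:[0,T]\to\mathbb R^n$, a tolerance $\kappa_i>0$, and a plan tree of depth at most $j-1$.

Counting time from the start of its plan, the tree proposes $u(k\delta)$ for $k<K:=\lfloor T/\delta\rfloor$. It then continues with the first branch satisfying
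$$\max_{0\le k\le K}\|y_k-\xi^i(k\delta)\|\le2\kappa_i . \tag{7}$$
If there is none, it proposes a fixed action from then on.

### E. Algorithm

The *design parameters* are a level $\bar v>\alpha_2(R)$, a time $\bar T>0$, and a compact set $\mathbb A$ with $\mathbb U_{\mathbb X}\subset\mathbb A\subset\mathbb U$. Here
$$\Omega=\{V\le\bar v+1\},\qquad\mathbb X=\Omega+\mathcal B_1 .$$
Put $\bar\rho=\max_{\mathbb X\times\mathbb A}\rho$.

A *learner* is any rule that maps the available measurements and past actions to a proposal $a_k\in\mathbb A$. The actor-critic updates of [1], with actions restricted to $\mathbb A$, are learners for any regressor and any learning rate. An action $a$ *passes the test* if
$$V(y_k)\le \tfrac12v^*\quad\text{or}\quad\max_{\theta\in\Theta}\langle\nabla V(y_k),\mathcal F(y_k,a,\theta)\rangle\le-\tfrac12\alpha_\nu(\|y_k\|). \tag{8}$$
The backup $\mu(y_k)$ passes whenever $y_k\in\mathbb X$.

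**Algorithm 1.** Set $\gamma=L(\delta+\eta)$, with $L$ from Lemma 1, and start in *free* mode. For $k=0,1,\dots$:

1. Measure $y_k$ and obtain the proposal $a_k$.
2. If $k\delta\ge\bar T$ or $V(y_k)\notin(v^*+\gamma,\bar v)$, switch permanently to *guarded* mode.
3. If the mode is free or $a_k$ passes the test, apply $a_k$. Otherwise apply $\mu(y_k)$.

The free mode is there because optimal trajectories need not decrease $V$.

## III. Main Results

### A. Technical preliminaries

The first lemma shows that supervision ensures stability and costs a successful learner almost nothing.

**Lemma 1.** Let Assumption 1 hold. There are $L,\bar\nu,\sigma_0>0$, independent of $\bar T$ and of the learner, such that the following holds for $\delta+\eta\le\sigma_0$.

(a) Let $x_k\in\Omega$ and $u_k\in\mathbb A$. Throughout the step, $x(t)\in\mathbb X$ and $|V(x(t))-V(y_k)|\le\gamma$. If $u_k$ passes the test, then $\dot V\le-\bar\nu$ whenever $V(x(t))>\frac34v^*$ during the step.

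(b) Every trajectory of Algorithm 1 from $\mathcal B_R$ stays in $\Omega$, enters $\mathbb G$ by time $\bar T+1+(\bar v+1)/\bar\nu$, and never leaves $\mathbb G$ again.

(c) Suppose that the learner, run without supervision from $x_0\in\mathcal B_R$, enters $\mathbb G$ before time $\bar T$ and keeps $V\le\bar v-1$ until then. For the same measurement errors, supervision increases $J$ by at most $2\bar\rho\gamma/\bar\nu$.

The next two lemmas compare the critic with actual controllers, in both directions.

**Lemma 2.** If $\dim S\le d$, every replanning controller started at $x$ satisfies
$$\sup_{\theta\in S}\,[J-\beta(\theta)]\ge W^\beta_{d+1}(x,S).$$
Consequently $W_j^\beta=W_{p+1}^\beta$ for all $j\ge p+1$.

**Lemma 3.** If $W^\beta_j(x,S)<\lambda$, there are a plan tree of depth at most $j$ and $\sigma>0$ with the following property. Let $\theta'\in\Theta$, and let $\|x'-x\|$, $\operatorname{dist}(\theta',S)$ and $\delta+\eta$ all be at most $\sigma$. Then the tree, run without supervision from $x'$ on the plant with parameter $\theta'$, enters $\mathbb G$ before time $1/\sigma$, stays in $\mathcal B_{1/\sigma}$ until then, and has $J\le\beta(\theta')+\lambda$.

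### B. Practical Stability and Optimal Cost

**Theorem 1.** Let Assumption 1 hold, let $0<r<R$, and let $b$ be a continuous benchmark. Then $\mathcal E_b$ is finite, and the following holds.

(i) *Stability.* For all design parameters there are $\sigma>0$ and $T<\infty$ such that, for $\delta+\eta\le\sigma$ and every learner, all trajectories of Algorithm 1 from $\mathcal B_R$ stay in $\Omega$ and lie in $\mathcal B_r$ for $t\ge T$. The set $\mathbb G$ is never left once entered.

(ii) *Attainability.* For every $\varepsilon>0$ there are design parameters, a number $\sigma>0$, and a learner that runs one of finitely many plan trees of depth at most $p+1$, with the following property. For $\delta+\eta\le\sigma$, Algorithm 1 satisfies (i) and
$$J\le b(x_0,\theta)+\mathcal E_b+\varepsilon$$
for all $x_0\in\mathcal B_R$, all $\theta\in\Theta$ and all measurement errors.

(iii) *Optimality.* Every replanning controller, and hence every deterministic sample-and-hold controller with any period and exact measurements, has
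$$\sup_{x_0\in\mathcal B_R,\ \theta\in\Theta}[J-b(x_0,\theta)]\ge\mathcal E_b .$$

Part (i) is the stability conclusion of [1, Theorem 1], now for Algorithm 1 above and with no condition on the critic. Parts (ii) and (iii) describe all attainable guarantees: a continuous cost profile $b$ can be met up to an arbitrarily small error if and only if $\mathcal E_b\le0$.

The choice $b=0$ gives the minimax cost. When $J^*$ is continuous, $b=J^*$ gives the minimax regret, and multiples of $J^*$ give competitive ratios. In each case, the stability requirement, sampling and measurement errors cost nothing in the limit, and $p$ changes of plan suffice.

### C. Regret Rate

The threshold $\sigma$ in Theorem 1(ii) comes from a compactness argument, and $\mathcal E_{J^*}$ may be positive. Under two further conditions, an explicit learner has vanishing regret at a sharp rate.

**Assumption 2.** The running cost is locally Lipschitz. There are $R_1\ge R$, $T_1<\infty$ and a compact $\mathbb U_1\subset\mathbb U$ with the following property. For all $x_0\in\mathcal B_R$ and $\theta\in\Theta$, the infimum in (2) is unchanged when restricted to $\mathbb U_1$-valued inputs with $\tau\le T_1$ and $x([0,\tau])\subset\mathcal B_{R_1}$.

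Now let $f,F,g$ be $C^\infty$. Put $X_0=f+F\theta$, and let $X_1,\dots,X_m$ be the columns of $g$. For a word $w=i_1\cdots i_k$ over $\{0,\dots,m\}$, let
$$F_w=L_{X_{i_1}}\cdots L_{X_{i_k}}F,$$
with Lie derivatives taken entrywise. Let $H_\ell(x,\theta)$ be the matrix that stacks all $F_w$ with $|w|<\ell$, including $F$ itself.

**Definition 1.** The plant has *index* $\ell\ge1$ on a compact set if there is $C$ such that
$$\|H_{\ell+1}(x,\theta)\zeta\|\le C\|H_\ell(x,\theta)\zeta\| \tag{9}$$
for all $x$ in that set, all $\theta\in\Theta$ and all $\zeta\in\mathbb R^p$.

Full column rank of $H_\ell$ implies (9), but it is not required. The rank may vary with $x$, and $\theta$ may be unidentifiable.

**Proposition 1.** Let Assumption 1 hold.

(a) If $f,F,g$ are real analytic, the plant has a finite index on every compact set.

(b) Let $\mathbb U=\mathbb R^m$ and $\rho=q(x)+u^\top R_uu$, where $R_u\succ0$ and $q$ is locally Lipschitz and positive definite. If $\langle x,\mathcal F\rangle\le C(1+\|x\|^2)\rho$ for all $x\notin\mathbb G$, $u\in\mathbb R^m$ and $\theta\in\Theta$, then Assumption 2 holds.

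(c) Under Assumption 2, $J^*$ is Lipschitz on $\mathcal B_R\times\Theta$.

The next lemma says that a model which fits one short experiment predicts the response to every later input.

**Lemma 4.** Suppose $\mathbb U$ is not contained in an affine hyperplane. For each $\ell$ there are $N\le\ell(m+1)^{\ell+1}$ and actions $a^\circ_0,\dots,a^\circ_{N-1}\in\mathbb U$, depending only on $\mathbb U$ and $\ell$, with the following property.

Let the plant have index $\ell$ on $\mathcal B_{R_2}$, where $R_2>R$. Fix a compact input set and a horizon $T_2$. Then there are $C,h_0>0$ such that the following holds for $0<h\le h_0$. Let $x,\hat x$ solve (1) from points of $\mathcal B_R$, with parameters $\theta,\hat\theta\in\Theta$. Let them have a common input with values in that set, equal to $a_j^\circ$ on $[jh,(j+1)h)$ for $j<N$. Then, as long as $t\le T_2$ and both remain in $\mathcal B_{R_2}$,
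$$\|x(t)-\hat x(t)\|\le Ch^{-\ell}\max_{0\le j\le N}\|x(jh)-\hat x(jh)\|. \tag{10}$$

Choose the design parameters as follows. Let $\bar v=\alpha_2(R_1+3)+1$, let $\mathbb A$ be the union of $\mathbb U_{\mathbb X}$, $\mathbb U_1$ and the actions $a^\circ_j$, and let $\bar T=T_1+2+\bar v/\bar\nu$. Let $h$ be the smallest positive multiple of $\delta$ with $h^{\ell+1}\ge\eta$. The *probing learner* acts in four steps.

1. Propose $a_0^\circ,\dots,a_{N-1}^\circ$, each for time $h$.
2. Choose $(\hat x_0,\hat\theta)\in\mathcal B_R\times\Theta$ whose response $\hat x$ matches the measurements at times $0,h,\dots,Nh$ within $\eta$. The true pair is one such choice.
3. On this model, choose $K\ge0$ with $K\delta\le T_1$, and $K$ further actions in $\mathbb U_1$ that keep $\hat x$ in $\mathcal B_{R_1+2}$, so as to minimize
$$\hat J=\int_{Nh}^{t_e}\rho(\hat x,u)\,dt+\frac{\bar\rho}{\bar\nu}\big(V(\hat x(t_e))-v^*\big)^+,\qquad t_e=Nh+K\delta. \tag{11}$$
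Any solver may be used. Let $\varepsilon_{\rm opt}\ge0$ bound its suboptimality.
4. Propose these actions, and afterwards propose $\mu(y_k)$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose $\mathbb U$ is not contained in an affine hyperplane, and the plant is $C^\infty$ with index $\ell$ on $\mathcal B_{R_1+3}$. There are $C,\sigma>0$ such that, for $\delta+\eta\le\sigma$, Algorithm 1 with the probing learner satisfies Theorem 1(i) and
$$J\le J^*(x_0,\theta)+C\big(\delta+\eta^{1/(\ell+1)}\big)+\varepsilon_{\rm opt} \tag{12}$$
for all $x_0\in\mathcal B_R$, all $\theta\in\Theta$ and all measurement errors. In particular, $\mathcal E_{J^*}=0$.

With exact measurements, probing takes $N$ samples, regardless of $\delta$.

## IV. Case Study

### A. Adaptive Cruise Control

Consider the cruise control model of [1] with the mass normalized. Let $x$ be the deviation from the reference speed $x^\circ$:
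$$\dot x=u+A(x,\theta),\qquad A=-\theta_0-\theta_1(x+x^\circ)-\theta_2(x+x^\circ)^2.$$
Take $\mathbb U=\mathbb R$ and $\rho=x^2+\lambda u^2$ with $\lambda>0$.

Assumption 1 holds with $V=x^2$ and $\mathbb G=(-r,r)$. Proposition 1(b) applies because $A$ is quadratic in $x$. The rows $F,\partial_xF,\partial_x^2F$ are linearly independent, so the plant has index $3$. With (11) solved exactly, the regret is therefore $O(\delta+\eta^{1/4})$.

The order $\delta$ cannot be improved if $A(R,\cdot)$ is not constant on $\Theta$. To see this, put $\psi=A+\sqrt{A^2+x^2/\lambda}$, which is strictly increasing in $A$ for $x\neq0$. Then
$$\rho=\lambda(u+\psi)^2-2\lambda\psi\dot x .$$
The feedback $u=-\psi$ reaches the target, so from $x_0=R$ the regret equals $\lambda\int_0^\tau(u+\psi)^2dt$.

The first action $u_0$ does not depend on $\theta$. Hence $D:=|u_0+\psi(R,\theta)|\ge c$ for some $\theta\in\Theta$. On a fixed small interval about $R$, we have $|u_0+\psi|\ge D/2$ and $|\dot x|\le D+C$. The regret is thus at least $\frac\lambda4D^2\min\{\delta,c/(D+C)\}$, which is at least $c\delta$ for small $\delta$.

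### B. Limits of Learning

**Proposition 2.** There are plants satisfying Assumptions 1 and 2 with the following properties.

(a) For each $\ell\ge1$, there is an analytic plant of index $\ell$ on which every deterministic sample-and-hold controller has worst-case regret at least $c(\delta+\eta^{1/(\ell+1)})$, for all small $\delta$ and $\eta$.

(b) There is a $C^\infty$ plant with $\mathcal E_{J^*}>0$.

(c) For each $p\ge1$, there is a $C^\infty$ plant with $W_p^\beta(x_0,\Theta)>W_{p+1}^\beta(x_0,\Theta)$ for some $x_0$ and a constant $\beta$.

*Proof.* All examples have the state $x=(s,z)$ and the form
$$\dot s=-s,\qquad\dot z=u+\phi(s)^\top\theta,\qquad|u|\le1,\qquad|\phi(s)^\top\theta|\le\tfrac12 .$$
For $V=s^2+z^2$ we have $\min_u\dot V\le-2s^2-|z|$, so Assumption 1 holds. Take $R=1$, $x_0=(1,0)$ and $r=e^{-T_0}$, and let $\mathbb G$ be the open ball of radius $r$. Then $s=e^{-t}$ and $\tau\ge T_0$.

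The running costs below are Lipschitz and at least $1$. Together with $|\dot z|\le3/2$ and the boundedness of $J^*$, this gives Assumption 2. Multiplying them by $\min\{1,(\|x\|+|u|)/r\}$ makes them positive definite without changing $J$.

*Parts (a) and (b).* Let $p=1$, $\Theta=[-\frac12,\frac12]$, $T_0=5$, and
$$\rho=3-\chi(s)\min\{|z|,2\}.$$
Here $\chi\not\equiv0$ is Lipschitz, takes values in $[0,1]$, and vanishes outside $[e^{-1},e^{-1/2}]$. Let $\phi\ge0$ on $[0,1]$, and put $\Phi(t)=\int_0^t\phi(e^{-t'})dt'$ and $U(t)=\int_0^tu\,dt'$.

Then $z=U+\theta\Phi$, so $|z(t)|\le t+|\theta|\Phi(t)$. A constant input $\pm1$ gives equality on $[0,1]$. After that, $z$ can be brought to zero by time $4$ and held there, giving $\tau=5$. Therefore every input satisfies
$$J-J^*\ge\int_{1/2}^1\chi(e^{-t})\big[t+|\theta|\Phi(t)-|z(t)|\big]dt. \tag{13}$$

Suppose a controller applies the same input on $[0,t_0)$ for $\theta=\Delta$ and for $\theta=-\Delta$, where $t_0\le\frac12$. By symmetry, assume $U(t_0)\le0$ and take $\theta=\Delta$. For $t\ge t_0$,
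$$z\le t-t_0+\Delta\Phi(t),\qquad-z\le t-\Delta\Phi(t).$$
By (13), the regret is at least
$$c\min\{t_0,\ 2\Delta\Phi(\tfrac12)\}. \tag{14}$$

For (a), take
$$\phi(s)=s(1-s)^{\ell-1}(2+2s^2)^{-\ell/2}.$$
Then $|\phi|\le1$, $\Phi(t)\le t^\ell$ and $\Phi(\frac12)>0$. The nonzero entries of $H_{\ell+1}$ are $(-s\partial_s)^j\phi$ for $j\le\ell$. Those with $j<\ell$ have no common zero except $s=0$, and near $s=0$ all of them are $O(|\phi|)$. So the plant has index $\ell$ on every ball.

The first action does not depend on $\theta$. Thus (14) applies with $t_0=\delta$ and $\Delta=\frac12$, and gives regret at least $c\delta$.

Next take $t_0=\Delta=\eta^{1/(\ell+1)}$. Then $\Delta\Phi(t_0)\le\eta$, so up to time $t_0$ the measurements can be $(s,U)$ for both $\theta=\pm\Delta$. Now (14) gives regret at least $c\eta^{1/(\ell+1)}$. This proves (a).

For (b), take a smooth $\phi$ with values in $[0,1]$, $\phi(0)=0$ and $\Phi(\frac14)=0<\Phi(\frac12)$. Then (14) applies with $t_0=\frac14$ and $\Delta=\frac12$, for every period and with exact measurements. Theorem 1(ii) gives $\mathcal E_{J^*}>0$.

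*Part (c).* Let $\Theta=[0,\frac12]^p$, $T_0=p+1$, $\rho=1+|z|$ and $\beta\equiv T_0$. Let $\phi_i\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(e^{-i},e^{-(i-1)})$.

The sampled feedback $u=-\operatorname{sign}z$ keeps $|z|\le3\delta/2$, so its cost tends to $T_0$ uniformly in $\theta$ as $\delta\to0$. By Lemma 2, $W_{p+1}^\beta(x_0,\Theta)\le0$.

Now consider a controller that always finishes within $p$ plans. For $\theta=0$ it replans at most $p-1$ times, so some interval $(i-1,i)$ with $i\le p$ contains no replanning instant. Let $\theta'$ have $i$th entry $\frac12$ and all other entries zero. The parameters $0$ and $\theta'$ give the same trajectory up to time $i-1$, hence the same input up to time $i$. For one of them,
$$J-T_0\ge\int_{i-1}^i|z|\,dt\ge\frac14\int_{i-1}^i\int_{i-1}^t\phi_i(e^{-t'})\,dt'\,dt>0 .$$
The minimum of these bounds over $i$ does not depend on the controller. Hence $W_p^\beta(x_0,\Theta)>0$. ∎

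## V. Conclusion

For the plant class of [1], practical stability is compatible with the best worst-case transient cost of any deterministic sampled controller, in the limit of fast sampling and small measurement error. That cost is given by $p+1$ value iterations over sets of parameters. For plants of finite index that satisfy Assumption 2, a short fixed experiment recovers the known-parameter optimum at a sharp rate. Process disturbances, time-varying parameters and efficient computation of the critic (5) are not covered.

## Appendix

### Proof of Lemma 1

Let $\bar{\mathcal F}$ bound $\|\mathcal F\|$ on $\mathbb X\times\mathbb A\times\Theta$, and let $L_V$ be a Lipschitz constant of $V$ on the convex hull of $\mathbb X$. Put
$$L=L_V(1+\bar{\mathcal F}),\qquad\bar\nu=\tfrac14\alpha_\nu\big(\alpha_2^{-1}(v^*/2)\big).$$
Choose $\sigma_0$ with $(1+\bar{\mathcal F})\sigma_0\le1$ and $L\sigma_0\le\min\{v^*/4,1/2\}$. Decrease it until $\langle\nabla V,\mathcal F\rangle$ varies by at most $\bar\nu$ between points of $\mathbb X$ at distance at most $(1+\bar{\mathcal F})\sigma_0$, uniformly on $\mathbb A\times\Theta$.

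(a) During the step, $x(t)$ and $y_k$ lie within distance $1$ of $x_k$, and $\|x(t)-y_k\|\le\bar{\mathcal F}\delta+\eta$. This gives the first claim.

If $V(x(t))>\frac34v^*$, then $V(y_k)>\frac12v^*$. So an action that passes the test satisfies the second alternative of (8), whose right side is at most $-2\bar\nu$. Hence $\dot V\le-\bar\nu$.

(b) We have $x_0\in\Omega$. By (a) and induction, $v^*<V(x(t))\le\bar v+1$ on every free step. The guarded mode starts at a time $t_s\le\bar T+1$, and from then on every applied action passes the test. By (a), $V$ then decreases at rate at least $\bar\nu$ while it exceeds $\frac34v^*$. The claims follow.

(c) The two runs coincide up to $t_s$. Since $V>v^*$ on free steps, $t_s$ is at most the entry time of the unsupervised run. So $t_s<\bar T$, and the measurement $y$ at time $t_s$ has $V(y)\le\bar v-1+\gamma<\bar v$.

The switch was therefore caused by $V(y)\le v^*+\gamma$, which gives $V(x(t_s))\le v^*+2\gamma$. The supervised run enters $\mathbb G$ within a further time $2\gamma/\bar\nu$. ∎

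### Proof of Lemma 2

Use induction on $d$. We may assume that the supremum is finite, so that the controller reaches $\mathbb G$ for every $\theta\in S$.

Fix $\theta_0\in S$, and let $t_1<t_2<\cdots$ be the end times of the plans used for $\theta_0$. Let $K$ be the first index such that, by time $t_K$, one of the following has happened:

- the trajectory of $\theta_0$ has met $\mathbb G$;
- some parameter in $S$ has produced a different trajectory.

Up to the start of the $K$th plan, all parameters in $S$ give the same trajectory. Hence the first $K$ plans are common to all of them. Concatenate these into one plan $\pi$.

If $\theta\in S$ is terminal for $\pi$, then $Q_d(\pi,\theta)$ equals the controller's value of $J-\beta(\theta)$.

If $\theta$ is not terminal, its trajectory exists on $[0,t_K]$, because its cost is finite. Moreover $S_\theta\ne S$. Otherwise all parameters in $S$ would share a trajectory that avoids $\mathbb G$ on $[0,t_K]$, contrary to the choice of $K$. By (4), $S_\theta$ is the intersection of $S$ with an affine subspace that does not contain $S$. Therefore $\dim S_\theta\le d-1$. For $d=0$ this case cannot occur, which starts the induction.

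All parameters in $S_\theta$ share the history up to $t_K$. The controller's continuation is thus a single replanning controller started at $\xi_\theta(t_K)$. The induction hypothesis gives
$$Q_d(\pi,\theta)=c_\theta+W_d^\beta(\xi_\theta(t_K),S_\theta)\le\sup_{\vartheta\in S_\theta}[J-\beta(\vartheta)].$$
Taking the supremum over $\theta\in S$ proves the inequality.

Finally, apply it with $d=p$ to the controllers obtained from near-minimizers of (5). This gives $W_j^\beta\ge W_{p+1}^\beta$ for every $j$, and monotonicity gives equality for $j\ge p+1$. ∎

### Proof of Lemma 3

Use induction on $j$. The case $j=0$ is vacuous. Choose $\varepsilon>0$ and a plan $\pi=(u,T)$ with $Q_{j-1}(\pi,\theta)<\lambda-\varepsilon$ for all $\theta\in S$.

*Construction.* Let $S^0\subset S$ be the set of non-terminal parameters. It is compact, since $\mathbb G$ is open, and it is empty if $j=1$. For $\theta\in S^0$, the solution $\xi_\theta$ exists on $[0,T]$ and depends continuously on $\theta$. Also
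$$W_{j-1}^\beta(\xi_\theta(T),S_\theta)<\lambda-\varepsilon-c_\theta .$$
The induction hypothesis, applied to this inequality, gives a subtree and a number $\sigma_\theta>0$.

There is $\kappa_\theta>0$ such that every $\vartheta\in S^0$ with $\|\xi_\vartheta-\xi_\theta\|_\infty\le2\kappa_\theta$ satisfies
$$\operatorname{dist}(\vartheta,S_\theta)<\sigma_\theta,\qquad\|\xi_\vartheta(T)-\xi_\theta(T)\|<\sigma_\theta,\qquad c_\vartheta<c_\theta+\varepsilon. \tag{15}$$
Indeed, if $\xi_{\vartheta_l}\to\xi_\theta$ uniformly, then the endpoints and costs converge, and every limit point of $(\vartheta_l)$ lies in $S_\theta$.

The sets $\{\vartheta\in S^0:\|\xi_\vartheta-\xi_\theta\|_\infty<\kappa_\theta\}$ form a relatively open cover of $S^0$. Take a finite subcover, with centers $\theta_i$. Use $\pi$ as the root plan, and let branch $i$ consist of $\xi_{\theta_i}$, $\kappa_{\theta_i}$ and the subtree of $\theta_i$.

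*Verification.* Suppose no $\sigma$ works. Then for each $l$ there is a run that violates the claim with $\sigma=1/l$. Along a subsequence, its data satisfy
$$x'_l\to x,\qquad\theta'_l\to\vartheta\in S,\qquad\delta_l+\eta_l\to0 .$$
The held versions of $u$ are uniformly bounded and converge to $u$ almost everywhere. By Gronwall's inequality, the trajectories during the root plan converge to $\xi_\vartheta$, uniformly on compact intervals where $\xi_\vartheta$ exists. The accumulated costs converge as well.

Suppose $\vartheta$ is terminal. Since $\mathbb G$ is open, there is $t_1<T$ such that $\xi_\vartheta(t_1)\in\mathbb G$ and the cost accumulated up to $t_1$ is less than $\beta(\vartheta)+\lambda$. For large $l$, the run is then in $\mathbb G$ at time $t_1$ and satisfies all three conclusions. This is a contradiction.

Suppose $\vartheta\in S^0$. For each $i$, the left side of (7) tends to $\|\xi_\vartheta-\xi_{\theta_i}\|_\infty$. By the covering property, some branch is selected for all large $l$. Along a further subsequence it is always the same branch $i$, and then $\|\xi_\vartheta-\xi_{\theta_i}\|_\infty\le2\kappa_{\theta_i}$.

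The inequalities (15) are strict. So for large $l$, the run enters this subtree with data to which the subtree's guarantee applies. Its total cost is at most
$$(c_{\theta_i}+\varepsilon)+(\lambda-\varepsilon-c_{\theta_i})+\beta(\theta'_l)=\lambda+\beta(\theta_l').$$
An earlier entry into $\mathbb G$ can only lower this, since $\rho\ge0$. The entry time and the states are bounded independently of $l$. This is again a contradiction. ∎

### Proof of Theorem 1

Part (i) is Lemma 1(b). Part (iii) is Lemma 2 with $S=\Theta$ and $d=p$. By (i), some sampled controller has bounded cost on $\mathcal B_R\times\Theta$, so (iii) gives $\mathcal E_b<\infty$. Also $\mathcal E_b\ge-\max b$.

For (ii), apply Lemma 3 at each $x\in\mathcal B_R$ with
$$j=p+1,\qquad S=\Theta,\qquad\beta=b(x,\cdot),\qquad\lambda=\mathcal E_b+\varepsilon/3 .$$
This gives a tree and a number $\sigma_x$. Decrease $\sigma_x$ so that $|b(x',\theta)-b(x,\theta)|\le\varepsilon/3$ whenever $\|x'-x\|\le\sigma_x$.

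Cover $\mathcal B_R$ by finitely many balls with centers $x^i$ and radii $\sigma_{x^i}/3$, and put $\sigma_1=\min_i\sigma_{x^i}$. The learner runs the tree of the first $i$ with $\|y_0-x^i\|\le\frac23\sigma_{x^i}$. For $\delta+\eta\le\sigma_1/3$ such an $i$ exists, and it satisfies $\|x_0-x^i\|\le\sigma_{x^i}$.

Without supervision, the run therefore enters $\mathbb G$ before time $1/\sigma_1$, stays in $\mathcal B_{1/\sigma_1}$ until then, and has
$$J\le b(x_0,\theta)+\mathcal E_b+2\varepsilon/3 .$$

Choose $\bar T=1/\sigma_1$ and $\bar v=\alpha_2(\max\{R,1/\sigma_1\})+1$. Let $\mathbb A$ consist of $\mathbb U_{\mathbb X}$ and the finitely many actions of the trees. By Lemma 1(c), supervision adds at most $2\bar\rho L(\delta+\eta)/\bar\nu$. This is at most $\varepsilon/3$ for small $\delta+\eta$. ∎

### Proof of Proposition 1

(a) The ring $\mathcal O$ of real-analytic germs at a point $(x,\theta)$ is Noetherian. The submodules of $\mathcal O^p$ generated by the rows of $H_1,H_2,\dots$ increase, so they stabilize. Hence, for some $\ell$, we have $H_{\ell+1}=MH_\ell$ near that point, with $M$ analytic.

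Applying $L_{X_i}$ and the product rule gives a relation of the same form for every larger $\ell$, on the same neighborhood. Cover the product of the compact set and $\Theta$ by finitely many smaller compact neighborhoods, and take the largest $\ell$.

Parts (b) and (c) use the following consequence of Lemma 1(a), applied with a sufficiently large $\bar v$.

(∗) From a state with $V\le v^*+\omega$, where $\omega\le1$, the backup enters $\mathbb G$ with time and cost at most $C\omega$. Its states and actions stay in fixed compact sets.

(b) By Theorem 1(i), $J^*\le\bar J$ on $\mathcal B_R\times\Theta$ for some $\bar J$. Consider an input with $J\le\bar J+1$. Before entry,
$$\frac d{dt}\log(1+\|x\|^2)\le C\rho,$$
so the state stays in a fixed ball. On this ball, $q$ has a positive lower bound outside $\mathbb G$. Hence $\tau\le C$ and $\int_0^\tau\|u\|^2dt\le C$.

Replace $u$ by $0$ wherever $\|u\|>M$, and put
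$$\omega=\int_{\{t\le\tau:\ \|u\|>M\}}\|u\|\,dt\le C/M .$$
Apply Gronwall's inequality, using the uniform $L^1$ bound on $u$. For large $M$, the trajectory changes by at most $C\omega$ on $[0,\tau]$, with $C$ independent of $M$.

The state cost therefore rises by at most $C\omega$, and finishing by (∗) costs at most $C\omega$. The input cost falls by at least $\lambda_{\min}(R_u)M\omega$. For a fixed large $M$, the modified input is no more expensive than $u$. Its values, its trajectory and its entry time are uniformly bounded.

(c) Take two pairs $(x_0,\theta)$ at a small distance $\omega$. Apply a near-optimal input for the first pair, of the kind given by Assumption 2, to the second pair. The trajectory and the cost change by at most $C\omega$. Finish by (∗), and then exchange the two pairs. Since $J^*$ is bounded, the claim follows. ∎

### Proof of Lemma 4

*Choice of the actions.* For an input with components $u^1,\dots,u^m$, put $u^0\equiv1$. Define the iterated integrals
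$$E_\emptyset=1,\qquad E_{wi}(t)=\int_0^tE_w\,u^i\,dt'.$$
Let $\mathbb T$ be the algebra of noncommutative polynomials in $\mathsf e_0,\dots,\mathsf e_m$, modulo words longer than $\ell$. The element $P(t)=\sum_{|w|\le\ell}E_w(t)\mathsf e_w$ solves
$$\dot P=P\sum_{i=0}^mu^i\mathsf e_i,\qquad P(0)=1 .$$
Holding an action $a$ for unit time therefore multiplies $P$ on the right by the invertible element
$$1+Z_a:=\exp\Big(\mathsf e_0+\sum_{i=1}^ma^i\mathsf e_i\Big).$$

Choose $m+1$ affinely independent actions in $\mathbb U$. The linear parts of their $Z_a$ form a basis of $\operatorname{span}\{\mathsf e_0,\dots,\mathsf e_m\}$. By triangularity with respect to word length, the products of at most $\ell$ factors $Z_a$ span $\mathbb T$. Hence so do the products of at most $\ell$ factors $1+Z_a$.

Suppose $j$ actions have been chosen and $P(0),\dots,P(j)$ do not span $\mathbb T$. Since $P(j)$ is invertible, appending at most $\ell$ actions produces a value of $P$ outside their span. After $N\le\ell\dim\mathbb T\le\ell(m+1)^{\ell+1}$ actions, the values $P(0),\dots,P(N)$ span $\mathbb T$.

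Write $E_w^\circ$ for the iterated integrals of this input with unit steps. Then the matrix
$$\big(E^\circ_{w0}(j)\big)_{0\le j\le N,\ |w|<\ell}\quad\text{has full column rank.} \tag{16}$$
When each step has length $h$, scaling gives $E_w(jh)=h^{|w|}E^\circ_w(j)$.

*The estimate.* Take $h_0\le1$ so small that both trajectories stay in $\mathcal B_{R_2}$ on $[0,Nh]$. Put
$$\zeta=\hat\theta-\theta,\qquad D=\|H_\ell(x(0),\theta)\zeta\|,\qquad I(t)=\int_0^tF(x)\zeta\,dt',$$
and let $d_h$ be the maximum on the right of (10).

Along $x$ we have $\frac d{dt}F_w\zeta=\sum_iu^iF_{iw}\zeta$. By (9) and Gronwall's inequality,
$$\|H_{\ell+1}(x(t),\theta)\zeta\|\le CD \tag{17}$$
throughout the time interval under consideration.

The difference $\tilde x=\hat x-x$ satisfies
$$\dot{\tilde x}=\mathcal F(\hat x,u,\hat\theta)-\mathcal F(x,u,\hat\theta)+F(x)\zeta .$$
Hence
$$\|\tilde x(t)-I(t)\|\le d_h+C\int_0^t\|\tilde x\|\,dt'. \tag{18}$$
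For small $h$, with supremum norms taken on $[0,Nh]$, this gives $\|\tilde x\|_\infty\le2(d_h+\|I\|_\infty)$. Substituting back into (18) yields
$$\max_{j\le N}\|I(jh)\|\le3d_h+Ch\|I\|_\infty . \tag{19}$$

Now iterate the integral form of the equation for $F_w\zeta$, and bound the remainder by (17). For $t\le Nh$,
$$I(t)=\sum_{|w|<\ell}E_{w0}(t)F_w(x(0),\theta)\zeta+O(h^{\ell+1}D). \tag{20}$$
Put
$$D_h=\max_{|w|<\ell}h^{|w|+1}\|F_w(x(0),\theta)\zeta\| .$$
Since $h\le1$, we have $h^\ell D\le CD_h$. So the remainder in (20) is $O(hD_h)$, and $\|I\|_\infty\le CD_h$.

Evaluate (20) at $t=jh$ and use (16) and (19). This gives
$$D_h\le C(d_h+hD_h).$$
For small $h_0$ it follows that $D_h\le Cd_h$, and hence $D\le Ch^{-\ell}d_h$.

By (17), $\|I(t)\|\le CD$ on the whole interval under consideration. Gronwall's inequality in (18) now gives (10). ∎

### Proof of Theorem 2

The following result of Sandberg [20, Theorem 2.2] is used. Let $G$ be a set-valued map on $\mathbb R^d$ with nonempty compact values, uniformly bounded and Lipschitz in the Hausdorff metric. For every solution of $\dot z\in G(z)$ on $[0,K\delta]$, there is a sequence with
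$$z_0=z(0),\qquad z_{k+1}\in z_k+\delta G(z_k),\qquad\max_{k\le K}\|z_k-z(k\delta)\|\le C\delta .$$
The constant depends only on $d$, the bound, the Lipschitz constant, and an upper bound for $K\delta$. No convexity is required.

For small $\delta+\eta$, the choice of $h$ gives
$$\delta,\eta\le h\le\delta+\eta^{1/(\ell+1)},\qquad\eta h^{-\ell}\le h .$$
The plant and the fitted model differ by at most $2\eta$ at the times $jh$, $j\le N$. Apply Lemma 4 with $R_2=R_1+3$ and $T_2=T_1+1$. For every continuation of the probing input with values in $\mathbb A$,
$$\|x(t)-\hat x(t)\|\le Ch,\qquad t\le T_2, \tag{21}$$
as long as one of the two trajectories stays in $\mathcal B_{R_1+2}$. Indeed, for small $h$, the estimate itself keeps the other trajectory inside $\mathcal B_{R_2}$.

*Step 1: the model problem has a good solution.* Take an input $u^*$ as in Assumption 2, with trajectory $x^*$ and entry time $\tau^*\le T_1$. Put $K=\lfloor\tau^*/\delta\rfloor$.

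Let $\Pi$ be the projection onto $\mathcal B_{R_1+1}$. Apply Sandberg's theorem to the state augmented by the accumulated cost, with
$$G=\{(\mathcal F(\Pi x,u,\theta),\ \rho(\Pi x,u)):u\in\mathbb U_1\}.$$
This selects $K$ actions in $\mathbb U_1$. By the standard error bound for Euler's method, holding these actions from $x_0$ reproduces $x^*$ and its accumulated cost within $C\delta$ on $[0,K\delta]$. For small $\delta$ the projection is inactive.

Starting from $x(Nh)$ instead of $x_0$ changes the trajectory and the cost by at most $Ch$. By (21), so does replacing the plant with the model. Also $V(x^*(K\delta))\le v^*+C\delta$.

These actions are therefore feasible in (11), with $\hat J\le J(x_0,u^*,\theta)+Ch$. Taking the infimum over $u^*$ shows that the actions chosen by the learner satisfy
$$\hat J\le J^*(x_0,\theta)+Ch+\varepsilon_{\rm opt}. \tag{22}$$

*Step 2: transfer to the plant.* Consider the unsupervised run. By (21), the plant stays in $\mathcal B_{R_1+3}$ up to $t_e$, and there $V\le\bar v-1$.

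If the plant has not entered $\mathbb G$ by $t_e$, then by Lemma 1(a) the backup decreases $V$ until it does. This takes time at most $(V(x(t_e))-v^*)^+/\bar\nu$. So entry occurs before $\bar T$, and
$$J\le\bar\rho Nh+\int_{Nh}^{t_e}\rho(x,u)\,dt+\frac{\bar\rho}{\bar\nu}\big(V(x(t_e))-v^*\big)^+\le\hat J+Ch .$$
The last inequality uses (21) and the local Lipschitz continuity of $\rho$ and $V$.

By Lemma 1(c), supervision adds at most $C(\delta+\eta)\le Ch$. Together with (22), this proves (12).

Finally, $J^*$ is a continuous benchmark by Proposition 1(c). Theorem 1(iii) and (12) give $\mathcal E_{J^*}\le0$. Theorem 1(ii) and $J\ge J^*$ give $\mathcal E_{J^*}\ge0$. ∎
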